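\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Convergence factors of Gauss--Seidel and alternating iteration
schemes for symmetric singular $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An alternating iteration built from regular splittings of a monotone matrix
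converges at least as fast as each of its steps. We study what remains of
this principle for graph Laplacians, or equivalently for reversible Markov
chains, where speed is measured by the modulus $\gamma$ of the subdominant
eigenvalue. We prove that every connected weighted graph can be enlarged, by
new vertices and new edges of total weight at most $\varepsilon$, so that the
forward and backward Gauss--Seidel iterations both have $\gamma<\varepsilon$.
Consequently there are simple graphs on which these two iterations have
$\gamma<\varepsilon$ while their alternation has $\gamma>1-\varepsilon$. No
comparison theorem independent of the order $n$ is therefore possible. We then
show that the principle holds up to a logarithmic term. Suppose that an
$m$-step scheme for a Laplacian consists of Gauss--Seidel sweeps,
under-relaxed SOR sweeps, or Jacobi steps with damping factor at most $2/3$.
Then its value of $(1-\gamma)^{-1/2}$ exceeds that of any scheme obtained by
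deleting steps by at most $2\sqrt m\,\lceil\log_2n\rceil+12m$. We do not
determine whether the order $\log n$ is optimal.
\end{abstract}

\section{Introduction}

Let $A\in\mathbb R^{n\times n}$, and consider a consistent linear system
\begin{equation}\label{sys}
Ax=b .
\end{equation}
A splitting $A=M-N$ is \emph{regular} if $M^{-1}\ge0$ and $N\ge0$ entrywise.
Given splittings $A=M_k-N_k$, $k=1,\dots,m$, one cycle of the
\emph{$m$-step alternating scheme} passes from $x_0$ to $x_m$ by
\begin{equation}\label{scheme}
M_kx_k=N_kx_{k-1}+b,\qquad k=1,\dots,m .
\end{equation}
Its iteration matrix is $\cH=T_m\cdots T_1$, where $T_k=M_k^{-1}N_k$. For two
regular splittings of a monotone matrix, Benzi and Szyld \cite{BS} proved
\begin{equation}\label{bs}
\rho(T_2T_1)\le\min\{\rho(T_1),\rho(T_2)\}.
\end{equation}
The standard example is the symmetric Gauss--Seidel method, which alternates
a forward and a backward sweep. Nandi, Sahoo and Mishra \cite{NSM} and Shekhar
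and Sharma \cite{SS} obtained results of this kind for three steps and group
monotone matrices.

Markov chains and Neumann problems lead to irreducible singular $M$-matrices.
Then $1$ is an eigenvalue of every iteration matrix, and the asymptotic speed
is given by the \emph{convergence factor}
\[
\gamma(T)=\max\{|z|:z\in\sigma(T),\ z\ne1\}.
\]
Comparisons of $\gamma$ go back to Buoni, Neumann and Varga \cite{BNV}. An
example of Kaufman \cite{Kau} shows that the usual entrywise hypotheses do not
order convergence factors. Marek and Szyld \cite{MS} obtained comparison
theorems by changing the partial order, and Gemignani and Poloni \cite{GP}
treated certain splittings of Hessenberg matrices. For semidefinite $A$, the
energy norm of a subspace correction method is known exactly \cite{LWXZ}, but
this norm bounds $\gamma$ only from above.

Shekhar and Sharma \cite[Section 4.2]{SS} compare the convergence factors of
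three-step, two-step and one-step schemes for quasi-regular splittings. This
hypothesis requires $NK\ge0$, where $K$ is the projector onto the range of
$I-T$ along the null space of $A$. If $A$ has a positive null vector, then
$NK$ annihilates it, so $NK=0$ and $\gamma(T)=0$. The comparison is thus left
open for irreducible Markov chains, including the reversible random walk on
which they observe it numerically. It is natural to expect that \eqref{bs}
survives for symmetric $A$, at least with a constant factor in $1-\gamma$.

A related expectation concerns a single sweep. For a nonsingular symmetric
$M$-matrix, the spectral radii of the Jacobi and Gauss--Seidel matrices satisfy
$\rho_J^2\le\rho_{GS}\le\rho_J/(2-\rho_J)$ in every ordering
\cite[Chapter 4]{Varga}. In the singular case this suggests
$1-\gamma\approx2\lambda$ for Gauss--Seidel, where $\lambda$ is the spectral
gap of the Jacobi matrix.

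We show that both expectations are false. By Theorem \ref{main}, every graph
Laplacian has an extension of arbitrarily small weight whose two Gauss--Seidel
sweeps have arbitrarily small convergence factor. A small spectral gap
survives the extension and keeps the symmetric sweep slow. We then show that
both expectations are asymptotically correct when the convergence is slow
compared with $1/\log^2n$. This follows from Theorem \ref{comp} and Corollary
\ref{young}, for a fixed number of steps from the class of splittings in
Definition \ref{adm}.

For nonreversible chains it is known that small subdominant eigenvalues can
coexist with a bottleneck; see Mehta and Schulman \cite{MeS} and the general
realization theory of Boyle and Handelman \cite{BH}. The difficulty here is
that the matrix must be symmetric and the splitting is prescribed. Our
construction exploits the nonnormality of Gauss--Seidel on a long path, which
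is discussed in \cite{TE}. The removal of spectrum by a small perturbation in
high dimension is in the spirit of Herrero \cite{Her}. The positive results
use an inequality of Kahan \cite{Kah}.

Section \ref{s2} fixes notation and records some basic facts. Section \ref{s3}
contains the construction, and Section \ref{s4} the comparison theorem.

\section{Preliminaries}\label{s2}

We write $\one$ for the vector of ones, $e_u$ for a coordinate vector, $\ge$
for the entrywise order and $\succeq$ for the positive semidefinite order. A
\emph{Laplacian} is a symmetric irreducible matrix $A$ of order $n\ge2$ with
$A\one=0$ and $w_{ij}:=-a_{ij}\ge0$ for $i\ne j$. The $w_{ij}$ are the edge
weights of a connected graph. Positive diagonal scalings turn every symmetric
irreducible singular $M$-matrix into a Laplacian. They do the same for $I-P^T$
when $P$ is an irreducible reversible transition matrix. Such scalings do not
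change the Jacobi or Gauss--Seidel eigenvalues.

Write $A=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular. Then
$0\preceq A\preceq2D$ and
$\|x\|_A^2:=x^TAx=\sum_{i<j}w_{ij}(x_i-x_j)^2$. The \emph{spectral gap}
$\lambda=\lambda(A)$ is the second smallest eigenvalue of $D^{-1}A$. The
forward and backward Gauss--Seidel matrices are
\[
T_f=(D-L)^{-1}L^T,\qquad T_b=(D-L^T)^{-1}L .
\]

\begin{definition}\label{adm}
A splitting $A=M-N$ of a Laplacian is \emph{admissible} if $N\ge0$, the
off-diagonal entries of $M$ are nonpositive, and $M+M^T-A\succeq D$.
\end{definition}

Such an $M$ has positive definite symmetric part, so it is a nonsingular
$M$-matrix and the splitting is regular. The splitting $A=M^T-N^T$ is
admissible too. Examples are $M=D/\omega-L$ with $0<\omega\le1$, in any
ordering of the unknowns, and $M=D/\omega$ with $0<\omega\le2/3$. The latter
include the three splittings of the random walk example in \cite{SS}.

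The first part of the next result is a case of Keller's theorem \cite{Kel}.

\begin{lemma}\label{energy}
Let $A$ be a Laplacian.
\begin{itemize}
\item[(i)] If all splittings in \eqref{scheme} are admissible, then $1$ is a
simple eigenvalue of $\cH$, and $\gamma(\cH)<1$ is the spectral radius of
$\cH$ on $\mathbb R^n/\mathbb R\one$. In particular, $\cH$ is semiconvergent.
\item[(ii)] $\gamma(T_f)=\gamma(T_b)$ and $\gamma(T_bT_f)\ge1-4\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
For $T=M^{-1}N$ and $d=M^{-1}Ax$ we have
$\|x\|_A^2-\|Tx\|_A^2=d^T(M+M^T-A)d$. So each admissible step is a strict
contraction of $(\mathbb R^n/\mathbb R\one,\|\cdot\|_A)$, which gives (i).

On this space $T_b$ is the adjoint of $T_f$. Hence $\gamma(T_f)=\gamma(T_b)$
and $\gamma(T_bT_f)=\|T_f\|_A^2$. Take $Ax=\lambda Dx$ and $M=D-L$. Then
$d^TDd\le2d^TMd=2\lambda d^TDx$, so
$d^TDd\le4\lambda^2x^TDx=4\lambda\|x\|_A^2$. Thus
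$\|T_fx\|_A^2\ge(1-4\lambda)\|x\|_A^2$.
\end{proof}

\begin{example}
On the path with three vertices and unit weights, $T_f$ maps the differences
$(x_1-x_2,x_2-x_3)=(g_1,g_2)$ to $(g_2/2,0)$. So
$\gamma(T_f)=\gamma(T_b)=0$ and $\gamma(T_bT_f)=1/4$. The exact inequality
\eqref{bs} therefore fails for $\gamma$, and the question is by how much it can
fail.
\end{example}

\begin{lemma}[cf.\ \cite{Kah}]\label{kahan}
Let $\cG$ be a matrix of order at most $n$, with Hermitian part $X$ and
skew-Hermitian part $Y$. Then
$\lambda_{\max}(X)\le\max_{s\in\sigma(\cG)}\re s+\lceil\log_2n\rceil\|Y\|_2$.
\end{lemma}

\begin{proof}
By a unitary similarity we may assume that $\cG$ is upper triangular. The
diagonal entries of $X$ are then the numbers $\re s$, and $X_{ij}=Y_{ij}$ for
$i<j$. Bisect the index set repeatedly. This writes the off-diagonal part of
$X$ as a sum of at most $\lceil\log_2n\rceil$ block diagonal matrices. Their
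blocks have the form
$\left(\begin{smallmatrix}0&Y'\\ Y'^*&0\end{smallmatrix}\right)$, with $Y'$ a
submatrix of $Y$. So each summand has norm at most $\|Y\|_2$.
\end{proof}

\section{Gauss--Seidel splittings with arbitrarily small convergence
factor}\label{s3}

\begin{definition}
Let $A$ be a Laplacian of order $n$. A Laplacian $A'$ is an
\emph{$\varepsilon$-extension} of $A$ if its first $n$ vertices induce the
weighted graph of $A$ and its other edges have total weight at most
$\varepsilon$.
\end{definition}

The main result of the article is the following.

\begin{theorem}\label{main}
For every Laplacian $A$ and every $\varepsilon>0$, there is an
$\varepsilon$-extension $A'$ with $\lambda(A')\le\lambda(A)+\varepsilon$ whose
Gauss--Seidel matrices satisfy
\[
\gamma(T_f)=\gamma(T_b)<\varepsilon,\qquad
\gamma(T_bT_f)\ge1-4\lambda(A)-4\varepsilon .
\]
\end{theorem}

The nonzero eigenvalues of $T_f$ are the reciprocals of the zeros of
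$\det F_A(t)$, where
\[
F_A(t)=D-L-tL^T .
\]
By Lemma \ref{energy}, $t=1$ is a simple zero. We move the other zeros away
from the origin in stages, by attaching long paths. A path with diagonal
entries $2c$ and off-diagonal entries $-1$ has its own zeros in
$[c^2,\infty)$. However, its transmission from one end to the other already
grows exponentially with the length when $t>2c-1$. Paths of tiny weight can
therefore remove zeros lying between $2c-1$ and $c^2$.

\subsection{Zero-free regions}

For $c\ge1$ put $\Omega_c=\{2c\zeta-\zeta^2:|\zeta|\le1\}$. We call $A$
\emph{$c$-free} if $t=1$ is the only zero of $\det F_A$ in $\Omega_c$.

\begin{lemma}\label{regions}
\begin{itemize}
\item[(i)] $\Omega_c$ contains the disc $|t|\le2c-1$.
\item[(ii)] If $1<c\le c'<(c^2+1)/2$, then
$\Omega_{c'}\subset\{2c\zeta-\zeta^2:|\zeta|\le r\}$ for some $r\in(1,c)$.
\item[(iii)] Every Laplacian is $c$-free for some $c>1$.
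\end{itemize}
\end{lemma}

\begin{proof}
(i) If $t\notin\Omega_c$, the roots of $\zeta^2-2c\zeta+t$ have moduli
$\alpha,\beta>1$. Hence $|t|=\alpha\beta>\alpha+\beta-1\ge2c-1$.

(ii) The roots $\alpha,\beta$ of $x^2-2c'x+c^2$ are real and exceed $1$. Let
$t=2c'\omega-\omega^2$ with $|\omega|\le1$. Then
$1-t/c^2=(1-\omega/\alpha)(1-\omega/\beta)$, so $t=2c\zeta-\zeta^2$ for
\[
\zeta=c\bigl(1-\sqrt{1-\omega/\alpha}\,\sqrt{1-\omega/\beta}\bigr).
\]
The disc $|x-1|<1$ consists of the points $se^{i\theta}$ with
$0<s<2\cos\theta$. It is closed under geometric means, because
$\cos\theta_1\cos\theta_2\le\cos^2\frac{\theta_1+\theta_2}2$. So $|\zeta|<c$,
and compactness gives $r$.

(iii) There are finitely many zeros, so it suffices to prove that $A$ is
$1$-free. Let $F_A(t)x=0$ with $x^*Dx=1$, where $t=2\zeta-\zeta^2\ne1$ and
$|\zeta|\le1$. Put $w=x^*Lx$. Then $|w|\le|x|^TL|x|\le1/2$ and
$1=w+t\bar w$. Thus $w\ne0$ and
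\[
-\bar w(1-\zeta)^2=1-2\re w\ge0 .
\]
Write $1-\zeta=se^{i\theta}$ with $0<s\le2\cos\theta$. Then
$\bar w=-|w|e^{-2i\theta}$, and the last equation becomes
$|w|s^2=1-2|w|+4|w|\cos^2\theta$. This forces $|w|=1/2$.

Hence $|x|$ is constant, and $\bar x_ix_j$ has the same argument on all edges
with $i>j$. The last row of $F_A(t)x=0$ says that $x_n$ is a weighted mean of
the values at its neighbours, so this argument is $0$. Then $w=1/2$ and $t=1$,
a contradiction.
\end{proof}

\subsection{Enlarging a zero-free region}

Throughout this subsection, $c>1$ is fixed and $A$ is a Laplacian, scaled to
have total edge weight $1$. We use the variable $\zeta$, with $|\zeta|<c$, and
put
\[
t=2c\zeta-\zeta^2,\qquad \varphi=\frac1{2c-\zeta},\qquad
a=\frac{t}{2(c-\zeta)}=\frac\zeta2+\frac{c\zeta}{2(c-\zeta)},\qquad
\zeta_1=c-\sqrt{c^2-1}.
\]
The Taylor coefficients of $\varphi$ and $a$ are nonnegative. The only zero of
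$a$ in the disc is a simple one at $0$, and the only zero of $1-t$ is a simple
one at $\zeta_1$. Moreover $0<\zeta_1<1/c$ and $\varphi(\zeta_1)=\zeta_1$.

All power series below have real coefficients. For a scalar or matrix series
$Y=\sum Y_k\zeta^k$, let $\|Y\|_r=\sum\|Y_k\|r^k$, where $\|Y_k\|$ is the
largest modulus of an entry. We write $Y\unrhd Y'$ if $Y_k\ge Y_k'$ for all
$k$, and we set
\[
(\cL Y)(\zeta)=Y(\zeta)+Y(\varphi(\zeta))^T .
\]

Let $V_0$ be the set of vertices with no neighbour of larger index, and let
$V_+$ be its complement. No two vertices of $V_0$ are adjacent. The Schur
complement of the $V_0$ block in $F_A(t)$ is
\[
F(t)=D_+-L_{++}-t\bigl(L_{++}^T+L_{0+}^TD_0^{-1}L_{0+}\bigr).
\]
It satisfies $\det F_A=\det D_0\det F$ and
\begin{equation}\label{nu}
F(t)\one=(1-t)\nu,\qquad \nu=(L^T\one)|_{V_+}>0,\qquad \one^T\nu=1 .
\end{equation}
Given a diagonal matrix $\Delta$ and a matrix series $C$, both indexed by
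$V_+$, define
\begin{equation}\label{Phi}
\Gamma=a\,(\Delta+\cL C),\qquad
\Phi_{\Delta,C}(\zeta)=F(t)+\diag\bigl(\Gamma(\zeta_1)\one\bigr)-\Gamma(\zeta).
\end{equation}
The next result shows that attaching paths produces these matrix functions.

\begin{lemma}\label{realize}
Let $1<r<c$. Suppose that $C\unrhd0$ has radius of convergence greater than
$r$, and that $\Delta\one\ge(C(1)+C(1)^T)\one$. Suppose also that the only zero
of $\det\Phi_{\Delta,C}$ in $|\zeta|\le r$ is a simple one at $\zeta_1$. Then
$A$ has a $\bigl(2c(c-1)^{-2}\tr\Delta\bigr)$-extension $A'$ such that $t=1$ is
the only zero of $\det F_{A'}$ in $\{2c\zeta-\zeta^2:|\zeta|\le r\}$.
\end{lemma}

\begin{proof}
By Rouch\'e's theorem, the hypotheses survive a truncation of $C$ at high
order. So assume that $C$ is a polynomial.

Let $J_q(t)$ be the tridiagonal matrix indexed by $-q,\dots,q$, with diagonal
$2c$, subdiagonal $-1$ and superdiagonal $-t$. Its leading minor of order $j$ is
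\[
p_j=\frac{(2c-\zeta)^{j+1}-\zeta^{j+1}}{2(c-\zeta)},
\]
which is nonzero because $|2c-\zeta|>c>|\zeta|$. For $i\le j$ we have
$(J_q^{-1})_{ji}=p_{q+i}\,p_{q-j}/p_{2q+1}$ and
$(J_q^{-1})_{ij}=t^{j-i}(J_q^{-1})_{ji}$. Since $t\varphi=\zeta$, it follows
that, uniformly in $|\zeta|\le r$,
\begin{equation}\label{green}
t(J_q^{-1})_{ij}\to a\zeta^{j-i},\qquad t(J_q^{-1})_{ji}\to a\varphi^{j-i}
\qquad(q\to\infty).
\end{equation}

Take $q\ge\deg C$. For each triple $(k,u,v)$ with $w=(C_k)_{uv}>0$, take one
copy of $J_q$, with coupling matrix $\sqrt w\,(e_ue_0^T+e_ve_k^T)$. For each
$u$ with $w=(\Delta\one-C(1)\one-C(1)^T\one)_u>0$, take one more copy, with
coupling matrix $\sqrt w\,e_ue_0^T$. The numbers $w$ sum to at most
$\tr\Delta$.

Let $J(t)$ be the direct sum of the copies. Place the coupling matrices side
by side to form $U$, with zero rows on $V_0$. Put
\[
h=J(1)^{-1}U^T\one>0,\qquad
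\tilde A=\begin{pmatrix}A+\diag(Uh)&-U\\-U^T&J(1)\end{pmatrix}.
\]
This matrix has the null vector $(\one,h)$. Multiplying it on both sides by
$\diag(\one,h)$ gives a Laplacian $A'$ that extends $A$. Every new edge meets a
new vertex, so the new edges have total weight at most $2c\|h\|_2^2$. As
$J(1)\succeq2(c-1)I$ and $\|U^T\one\|_2^2\le4\tr\Delta$, this is at most
$2c(c-1)^{-2}\tr\Delta$.

Up to factors without zeros in $|\zeta|<c$, the determinant of $F_{A'}(t)$
equals that of
\[
F(t)+\bigl(\diag(Uh)-tUJ(t)^{-1}U^T\bigr)\big|_{V_+\times V_+}.
\]
By \eqref{green}, the copy belonging to $(k,u,v)$ contributes to
$tUJ(t)^{-1}U^T$, in the limit, the matrix
\[
wa\,(e_ue_u^T+e_ve_v^T+\zeta^ke_ue_v^T+\varphi^ke_ve_u^T).
\]
A copy of the second kind contributes $wa\,e_ue_u^T$. These contributions sum
to $\Gamma$, so the Schur complement above tends to $\Phi_{\Delta,C}$
uniformly in $|\zeta|\le r$. For large $q$ its determinant has exactly one zero
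there, by Rouch\'e's theorem. This zero is $\zeta_1$, because $A'$ is singular.
\end{proof}

Symmetry of $A'$ forces the backward term $Y(\varphi)^T$ in $\cL Y$. It can be
cancelled by a correction with rapidly decaying coefficients.

\begin{lemma}\label{invert}
There is a constant $K_c$ with the following property. If $\|Y\|_1<\infty$ and
$Y(\zeta_1)=0$, then there is a series $Z$ with $\|Z\|_c\le K_c\|Y\|_1$ and
$\cL(Y+Z)=Y$.
\end{lemma}

\begin{proof}
Let $\varphi_j$ be the $j$-th iterate of $\varphi$, with $\varphi_0=\zeta$. Its
coefficients are nonnegative, so $\|\varphi_j\|_c=\varphi_j(c)\le1/c$ for
$j\ge1$. The identity
$\varphi_j-\zeta_1=\zeta_1\varphi_j(\varphi_{j-1}-\zeta_1)$ gives
$\|\varphi_j-\zeta_1\|_c\le2c^{1-j}$. Hence, for $j\ge1$,
\[
\|Y\circ\varphi_j\|_c\le\sum_k\|Y_k\|\,\|\varphi_j^k-\zeta_1^k\|_c
\le2c^{1-j}\Bigl(\sup_kkc^{1-k}\Bigr)\|Y\|_1 .
\]
So the series
$Z=-Y^T\circ\varphi_1+Y\circ\varphi_2-Y^T\circ\varphi_3+\cdots$ converges and
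satisfies the bound. Since $(Y+Z)^T\circ\varphi=-Z$, we have $\cL(Y+Z)=Y$.
\end{proof}

The next lemma is a form of the classical Runge--Cartan approximation theorem
for invertible matrix functions.

\begin{lemma}\label{runge}
Let $1<r_1<r_2<r_3<c$. Let $G$ be a square matrix series that converges for
$|\zeta|<c$ and is invertible for $|\zeta|\le r_2$. Then there are matrix
polynomials $X$, with $X(\zeta_1)=0$ and $\|X\|_{r_1}$ arbitrarily small, such
that $G-aX$ is invertible for $|\zeta|\le r_3$.
\end{lemma}

\begin{proof}
For a large integer $l$, the matrices $G((j-1)\zeta/l)^{-1}G(j\zeta/l)$,
$1\le j\le l$, are close to $I$ on a neighbourhood of $|\zeta|\le r_2$. Let
$H_j$ be their principal logarithms, so that $G=G(0)e^{H_1}\cdots e^{H_l}$.

Replace each $H_j$ by a Taylor polynomial of high order, corrected by a
multiple of $\zeta$ so that its value at $\zeta_1$ is unchanged. This gives an
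entire function $\tilde G$ that is invertible everywhere. It agrees with $G$
at $0$ and $\zeta_1$, and is as close to $G$ as we wish on $|\zeta|\le r_2$.

The function $(G-\tilde G)/a$ is analytic for $|\zeta|<c$ and vanishes at
$\zeta_1$. By the maximum principle it is small on $|\zeta|\le r_2$. Let $X$ be
a Taylor polynomial of it, corrected by a constant so that $X(\zeta_1)=0$. If
the order is high enough, $G-aX$ is so close to $\tilde G$ on $|\zeta|\le r_3$
that it is invertible there. Cauchy's estimates on $|\zeta|=r_2$ show that
$\|X\|_{r_1}$ is small.
\end{proof}

The coefficients of $X$ have both signs, whereas Lemma \ref{realize} needs
$C\unrhd0$. We restore positivity by adding a scalar series times $\nu\nu^T$.
As in Brauer's rank-one theorem \cite{Bra}, such a term changes only one
scalar factor of the determinant. We choose it so that this factor is
multiplied by an exponential, which creates no zeros.

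\begin{theorem}\label{step}
Let $1<c\le c'<(c^2+1)/2$ and $\varepsilon>0$. Every $c$-free Laplacian $A$ has
a $c'$-free $\varepsilon$-extension.
\end{theorem}

\begin{proof}
After scaling $A$, we may use the notation above.

\emph{Step 1: factorization.} Let the columns of $E$ be a basis of $\nu^\perp$.
Then $(\one\ E)$ is invertible. If a matrix function $\Phi$ satisfies
$\Phi\one=f\nu$ with $f$ scalar, then $(\one\ E)^T\Phi\,(\one\ E)$ is block
triangular. Therefore
\begin{equation}\label{factor}
\det(\one\ E)^2\,\det\Phi=f\,\det(E^T\Phi E).
\end{equation}
(If $|V_+|=1$, the last factor is $1$ and we take $X=0$ below.)

By \eqref{nu} and the hypothesis, $E^TF(t)E$ is invertible for $|\zeta|\le1$.
Choose
\[
1<r_1<r_2<r_3<r_4<c
\]
so that $r_3$ is a radius given by Lemma \ref{regions}(ii) and $E^TF(t)E$ is
invertible for $|\zeta|\le r_2$.

\emph{Step 2: a positive background.} For $\delta>0$ put
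\[
\beta=\delta\sum_{k\ge0}(\zeta/c)^k,\qquad \Delta=3\beta(1)\diag(\nu),\qquad
\Phi_0=\Phi_{\Delta,\,\beta\nu\nu^T}.
\]
Then $\Phi_0\one=f_0\nu$, where
\[
f_0=1-t+g(\zeta_1)-g,\qquad g=a\,(3\beta(1)+\beta+\beta\circ\varphi).
\]
Both $\|\Phi_0-F\|_{r_4}$ and $\|f_0-(1-t)\|_{r_4}$ are $O(\delta)$. Fix
$\delta$ so small that
\begin{itemize}
\item[(a)] $\|f_0-(1-t)\|_{r_4}\le(c-1)/2$;
\item[(b)] the only zero of $f_0$ in $|\zeta|\le r_3$ is a simple one at
$\zeta_1$;
\item[(c)] $G=E^T\Phi_0E$ is invertible for $|\zeta|\le r_2$;
\item[(d)] $2c(c-1)^{-2}\tr\Delta\le\varepsilon$.
\end{itemize}
From now on $\eta>0$ is a small parameter. The constants in $O(\eta)$ depend
only on the objects fixed so far.

\emph{Step 3: removal of the zeros.} Let $E_1$ be the matrix with $E_1E=I$ and
$E_1\one=0$. Apply Lemma \ref{runge} to $G$, and multiply the resulting
polynomial by $E_1^T$ on the left and $E_1$ on the right. We obtain a
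polynomial $X$ such that
\begin{equation}\label{X}
X\one=0,\qquad X(\zeta_1)=0,\qquad
|X_k|\le\tfrac14(c-1)\,\eta\,r_1^{-k}\,\nu\nu^T\quad(k\ge0),
\end{equation}
and such that $G-aE^TXE$ is invertible for $|\zeta|\le r_3$. Let $p\ge0$ be an
integer with $p\ge\deg X$.

\emph{Step 4: the scalar series.} Define $Q=\sum Q_k\zeta^k$ by
\[
Q_k=\eta r_1^{-k}\quad(k\le p),\qquad
Q_k=\eta r_1^{-p}r_4^{-(k-p)}\quad(k>p).
\]
Then $Q_k\le Q_{k-1}\le r_4Q_k$ for $k\ge1$. So every scalar series $\psi$
satisfies
\begin{equation}\label{conv}
|(\psi Q)_k|\le\|\psi\|_{r_4}Q_k .
\end{equation}
Put
\[
W=\sum_{j\ge0}\frac{(aQ)^j}{(j+1)!},\qquad y=-f_0QW .
\]
These series converge for $|\zeta|<r_4$, and
\begin{equation}\label{exp}
f_0-ay=f_0e^{aQ},\qquad y(\zeta_1)=0 .
\end{equation}
The bound $\|Q\|_1\le\eta r_1/(r_1-1)$ does not depend on $p$, so
$\|y\|_1=O(\eta)$.

We next bound the coefficients of $y$ from below. With $Q_{-1}=0$, we have for
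$k\ge1$
\[
((t-1)Q)_k=2cQ_{k-1}-Q_{k-2}-Q_k\ge(2c-r_4-1)Q_{k-1}\ge(c-1)Q_k .
\]
The constant term of $(t-1)Q$ is $-\eta=(c-1)Q_0-c\eta$. By (a) and
\eqref{conv},
\[
-f_0Q\unrhd\tfrac12(c-1)Q-c\eta ,
\]
where $c\eta$ denotes a constant series. By \eqref{conv} we also have
$1\unlhd W\unlhd1+aQW\unlhd1+\|a\|_{r_4}QW$. Hence, for small $\eta$,
\begin{equation}\label{ylow}
y\unrhd\bigl(\tfrac12(c-1)-c\eta\|a\|_{r_4}\bigr)QW-c\eta
\unrhd\tfrac14(c-1)Q-c\eta .
\end{equation}

\emph{Step 5: realization.} Let $Y=y\nu\nu^T+X$. By \eqref{X}, \eqref{exp} and
\eqref{ylow},
\[
Y(\zeta_1)=0,\qquad\|Y\|_1=O(\eta),\qquad Y\unrhd-c\eta\,\nu\nu^T .
\]
Take $Z$ from Lemma \ref{invert}, so that $\|Z\|_c=O(\eta)$, and put
$C=\beta\nu\nu^T+Y+Z$. This series converges for $|\zeta|<r_4$. Uniformly in
$k$,
\[
C_k\ge c^{-k}\bigl(\delta\nu\nu^T-O(\eta)\bigr),
\]
and moreover $(C(1)+C(1)^T)\one=2\beta(1)\nu+O(\eta)$. For small $\eta$ we
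therefore have $C\unrhd0$ and $(C(1)+C(1)^T)\one\le\Delta\one$.

Since $\cL(Y+Z)=Y$ vanishes at $\zeta_1$, definition \eqref{Phi} gives
$\Phi_{\Delta,C}=\Phi_0-aY$. Thus
\[
\Phi_{\Delta,C}\one=f_0e^{aQ}\nu,\qquad E^T\Phi_{\Delta,C}E=G-aE^TXE .
\]
By \eqref{factor}, (b) and Step 3, the only zero of $\det\Phi_{\Delta,C}$ in
$|\zeta|\le r_3$ is a simple one at $\zeta_1$. Lemma \ref{realize} and (d) now
give an $\varepsilon$-extension. It is $c'$-free by the choice of $r_3$.
\end{proof}

\subsection{Proof of Theorem \ref{main} and consequences}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{regions}(iii), $A$ is $c_0$-free for some $c_0>1$. The sequence
$c_{j+1}=c_j+(c_j-1)^2/4$ tends to infinity and satisfies
$c_{j+1}<(c_j^2+1)/2$. Choose $l\ge1$ with $2c_l-1\ge1/\varepsilon$, and let
$\varepsilon'=\varepsilon\min\{1,a_{11},\dots,a_{nn}\}$.

Apply Theorem \ref{step} $l$ times, adding weight at most $\varepsilon'/l$ each
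time. The result is a $c_l$-free $\varepsilon'$-extension $A'$. By Lemma
\ref{regions}(i), it has $\gamma(T_f)<\varepsilon$.

If $x\in\mathbb R^n$ is extended by zero, then $x^TAx$ increases by at most
$\varepsilon x^TDx$, and $x^TDx$ does not decrease. The Courant--Fischer
theorem gives $\lambda(A')\le\lambda(A)+\varepsilon$. Lemma \ref{energy}(ii)
completes the proof.
\end{proof}

The next result removes the weights and treats three steps.

\begin{corollary}\label{simple}
For every $\varepsilon\in(0,1)$ there is a connected simple graph, with unit
weights and numbered vertices, such that $\lambda<\varepsilon/4$ and
\[
\gamma(T_f)=\gamma(T_b)<\varepsilon,\qquad \gamma(T_bT_f)>1-\varepsilon .
\]
Its Laplacian has three admissible splittings with
\[
\gamma(T_2T_1)<\varepsilon,\qquad\gamma(T_3T_2)<\varepsilon,\qquad
\gamma(T_3T_2T_1)>1-\varepsilon .
\]
\end{corollary}

\begin{proof}
Applying Theorem \ref{main} to a long path gives a Laplacian $A$ with
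$\lambda<\varepsilon/4$ and $\gamma(T_f)<\varepsilon$. Both conditions are open
and scale invariant. So we may take the edge weights $w_{uv}$ to be rational
numbers in $(0,1]$.

Let $q$ be a large multiple of their denominators. For each edge, choose a
circulant $0$--$1$ matrix of order $q$ with row sums $qw_{uv}$, whose
eigenvalues on $\one^\perp$ are $o(q)$. A uniformly random first row with this
sum has the property with probability tending to $1$, by Hoeffding's
inequality for sampling without replacement \cite{Hoe}. Replace each vertex by
$q$ consecutive vertices, and join these blocks according to the circulants.

Let $\hat D-\hat L-\hat L^T$ be the matrix of the resulting simple graph. The
space of blockwise constant vectors and its orthogonal complement are
invariant under $\hat D$, $\hat L$ and $\hat L^T$. On the first space these
matrices act as $qD$, $qL$ and $qL^T$. On the second, $\|\hat L\|_2=o(q)$ and
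$\hat D\succeq q\min_ia_{ii}\,I$. So for large $q$ the graph is connected and
its gap is at most $\lambda$. Its additional Gauss--Seidel eigenvalues are
$o(1)$. Lemma \ref{energy}(ii) gives the first assertion.

For the second, take $T_1=T_f$ and $T_3=T_b$, and let $T_2$ be the Jacobi step
with damping factor $\omega$. As $\omega\to0$ we have $T_2\to I$. The
convergence factors are continuous in this limit by Lemma \ref{energy}(i).
\end{proof}

\begin{remark}
One cannot have $\gamma(T_f)=0$ when the gap is small. Put
$P=D^{-1/2}(L+L^T)D^{-1/2}$. Its eigenvalues $\mu$ lie in $[-1,1]$ and include
$1$ and $1-\lambda$. If $\gamma(T_f)=0$, then the Neumann series of
$(D-L)^{-1}$ gives
\[
1=\tr T_f\ge\tfrac12\tr P^2+\tfrac16\tr P^3=\tfrac16\sum_\mu\mu^2(3+\mu)
\ge\tfrac23+\tfrac16(1-\lambda)^2(4-\lambda).
\]
Hence $\lambda\ge2-\sqrt3$.
\end{remark}

\section{Comparison of alternating schemes for admissible
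splittings}\label{s4}

By Corollary \ref{simple}, a comparison of convergence factors must involve
the order of $A$. We now give such a comparison. Put
\[
\tau(\cH)=\frac1{1-\gamma(\cH)},\qquad \ell=\lceil\log_2n\rceil,\qquad
\kappa=2\sqrt m .
\]

\begin{theorem}\label{comp}
Let $\cH=T_m\cdots T_1$ come from admissible splittings of a Laplacian of
order $n$. Let $\cH_0$ be obtained by deleting some, but not all, of the
factors. Then
\[
\sqrt{\tau(\cH)}\le\sqrt{\tau(\cH_0)}+2\sqrt m\,\ell+12m .
\]
\end{theorem}

The proof uses the splitting induced by $\cH$, as in \cite{BS,SS}. Let
$S_k=N_kM_k^{-1}\ge0$. Started at $x_0=0$, the cycle \eqref{scheme} gives
$x_k-x_{k-1}=M_k^{-1}S_{k-1}\cdots S_1b$ and $x_m=Rb$, where
\begin{equation}\label{R}
R=\sum_{k=1}^mT_m\cdots T_{k+1}M_k^{-1}
=\sum_{k=1}^mM_k^{-1}S_{k-1}\cdots S_1\ge0 .
\end{equation}
We have $\cH=I-RA$ and $S_m\cdots S_1=I-AR$. Deleting the $k$-th step
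subtracts from $R$ the nonnegative matrix
$T_m\cdots T_{k+1}M_k^{-1}S_{k-1}\cdots S_1$. The matrix $R_0$ belonging to
$\cH_0$ therefore satisfies
\begin{equation}\label{mono}
0\le R_0\le R .
\end{equation}
The \emph{transposed scheme} uses $M_m^T,\dots,M_1^T$ in this order. It is
admissible, and by \eqref{R} its matrix is $R^T$. Below, $\nu u$ denotes the
entrywise product of two vectors, and $\|u\|_\nu^2=\sum_i\nu_iu_i^2$.

\begin{lemma}\label{lump}
The matrix $B=R^{-1}$ exists, $B+B^T$ is positive definite, and
$\nu:=B\one\ge0$. With $\|v\|_B^2=v^TBv$, all $u,v,r\in\mathbb R^n$ satisfy
\begin{align}
2\|v\|_B^2&\ge\bigl(1+\tfrac1{2m}\bigr)\|v\|_A^2,\label{coer}\\
|r^T(u-R(\nu u))|&\le\kappa\|u\|_A(r^TRr)^{1/2},\label{key}\\
|v^T(B-\diag\nu)u|&\le\kappa\|u\|_A\|v\|_B.\label{keyB}
\end{align}
\end{lemma}

\begin{proof}
Given $r$, put $d_k=M_k^{-T}T_{k+1}^T\cdots T_m^Tr$. Then $\sum_kd_k=R^Tr$ and
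$M_k^Td_k=r-A\sum_{j>k}d_j$. Multiplying the last equation by $2d_k^T$ and
summing gives
\begin{equation}\label{diss}
2r^TRr-\|R^Tr\|_A^2=\sum_kd_k^T(M_k+M_k^T-A)d_k\ge\sum_kd_k^TDd_k .
\end{equation}
As $d_m=M_m^{-T}r$, the matrix $R+R^T$ is positive definite. Hence $B$ exists
and $B+B^T$ is positive definite. Since $A\preceq2D$, we have
$\|R^Tr\|_A^2\le2m\sum_kd_k^TDd_k$. Taking $r=B^Tv$ in \eqref{diss} gives
\eqref{coer}.

The matrix $I-AR$ is nonnegative with column sums $1$. It therefore fixes a
nonzero vector $\nu'\ge0$. Then $R\nu'$ is a nonzero nonnegative null vector of
$A$, hence a positive multiple of $\one$. So $\nu\ge0$.

Let $z_0=0,z_1,\dots,z_m=\one$ be the iterates of \eqref{scheme} for $b=\nu$.
They increase, so $0\le z_k\le\one$. Define
$\xi_k=M_k(z_ku)-N_k(z_{k-1}u)-\nu u$. Since $M_kz_k-N_kz_{k-1}=\nu$,
\[
(\xi_k)_i=\sum_{j\ne i}\bigl((M_k)_{ij}(z_k)_j-(N_k)_{ij}(z_{k-1})_j\bigr)
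(u_j-u_i).
\]
The coefficient of $u_j-u_i$ has modulus at most
$(N_k)_{ij}-(M_k)_{ij}=w_{ij}$. The Cauchy--Schwarz inequality gives
$\xi_k^TD^{-1}\xi_k\le2\|u\|_A^2$.

Solving the recursion for $z_ku$ yields
$u-R(\nu u)=\sum_kT_m\cdots T_{k+1}M_k^{-1}\xi_k$. Hence, by \eqref{diss},
\[
|r^T(u-R(\nu u))|=\Bigl|\sum_kd_k^T\xi_k\Bigr|
\le(2m\|u\|_A^2)^{1/2}(2r^TRr)^{1/2}.
\]
This is \eqref{key}, and the choice $r=B^Tv$ gives \eqref{keyB}.
\end{proof}

We now relate $\tau(\cH)$ to the variational quantity
\[
\Lambda(\cH)=\max_{\|u\|_A=1}\ \min_{\alpha\in\mathbb R}\|u-\alpha\one\|_B^2 .
\]

\begin{lemma}\label{spectral}
$\sqrt{\Lambda(\cH)}-\kappa\ell\le\sqrt{\tau(\cH)}\le\sqrt{\Lambda(\cH)}+4m$.
\end{lemma}

\begin{proof}
Write $\Lambda$ and $\tau$ for the two quantities, and let $K=(B-B^T)/2$. By
\eqref{keyB},
\begin{equation}\label{skew}
|v^TKu|\le\tfrac\kappa2\bigl(\|u\|_A\|v\|_B+\|v\|_A\|u\|_B\bigr).
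\end{equation}
Let $V=\{v:\one^T(B+B^T)v=0\}$, with the inner product $v^TAu$. Then $\Lambda$
is the maximum of $\|v\|_B^2$ on the unit sphere of $V$.

The numbers $s=1/(1-z)$, for $z\in\sigma(\cH)\setminus\{1\}$, are the roots of
$\det(B-sA)$. Decompose $\mathbb R^n=\mathbb R\one\oplus V$ and take a Schur
complement. This shows that these numbers are the eigenvalues of the operator
$\cG$ on $V$ defined by
\[
v^TA\cG u=v^TBu+\frac{(v^TK\one)(u^TK\one)}{\|\one\|_B^2}.
\]
The last term is symmetric and semidefinite, and by \eqref{skew} its norm is at
most $\kappa^2/4$. So the largest eigenvalue of the symmetric part of $\cG$
lies in $[\Lambda,\Lambda+\kappa^2/4]$. The skew part has norm at most
$\kappa\sqrt\Lambda$.

Every eigenvalue satisfies $\re s\le|s|\le\tau$. Lemma \ref{kahan} therefore
gives $\Lambda\le\tau+\kappa\ell\sqrt\Lambda$, which implies the first
inequality.

For the second, let $v$ be a complex unit eigenvector of $\cG$ with eigenvalue
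$s$, and put $x=\re s$. Apply \eqref{coer} and \eqref{skew} to the real and
imaginary parts of $v$. This gives $2x-1\ge2/\kappa^2$ and
$|\im s|\le\kappa\sqrt x$. Also $x\le\Lambda+\kappa^2/4$. Thus $z=1-1/s$
satisfies
\[
\frac1{1-|z|}\le\frac2{1-|z|^2}=\frac{2|s|^2}{2x-1}
\le x+\kappa^2+\frac12+\frac{\kappa^2+1/2}{2x-1}\le\Lambda+\kappa^4,
\]
where we used $\kappa^2\ge4$. Hence
$\sqrt\tau\le\sqrt\Lambda+\kappa^2=\sqrt\Lambda+4m$.
\end{proof}

It remains to transfer the entrywise inequality \eqref{mono} to $\Lambda$.

\begin{lemma}\label{transfer}
$\sqrt{\Lambda(\cH)}\le\sqrt{\Lambda(\cH_0)}+4\kappa$.
\end{lemma}

\begin{proof}
Fix $u$ and put $\theta=\kappa\|u\|_A$. Taking $v=u$ in \eqref{keyB} and
$r=\nu u$ in \eqref{key} gives
\begin{equation}\label{two}
\bigl|\,\|u\|_B-\|u\|_\nu\bigr|\le\theta,\qquad
\bigl((\nu u)^TR(\nu u)\bigr)^{1/2}\le\|u\|_\nu+\theta .
\end{equation}
The same inequalities hold for the transposed scheme, with $\mu=B^T\one\ge0$ in
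place of $\nu$. They also hold for $\cH_0$, with $B_0=R_0^{-1}$ and
$\nu_0=B_0\one$.

Let $r=\mu u$. Replacing $u$ by $|u|$ does not increase $\|u\|_A$. So
\eqref{mono} and \eqref{two} for the transposed scheme give
\[
r^TR_0r\le|r|^TR^T|r|\le(\|u\|_\mu+\theta)^2 .
\]
The nonnegative matrix $\diag(\mu)R_0\diag(\nu_0)$ has row sums $\mu$. Its
column sums are at most $\nu_0$, since $R_0^T\mu\le R^T\mu=\one$. By the
Cauchy--Schwarz inequality, $r^TR_0(\nu_0u)\le\|u\|_\mu\|u\|_{\nu_0}$. Now
\eqref{key} for $\cH_0$ yields
\[
\|u\|_\mu^2=r^Tu\le\|u\|_\mu\|u\|_{\nu_0}+\theta(\|u\|_\mu+\theta).
\]
Hence $\|u\|_\mu\le\|u\|_{\nu_0}+2\theta$. By \eqref{two},
$\|u\|_B\le\|u\|_{B_0}+4\kappa\|u\|_A$ for every $u$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
By Lemmas \ref{spectral} and \ref{transfer},
\[
\sqrt{\tau(\cH)}\le\sqrt{\Lambda(\cH_0)}+4\kappa+4m
\le\sqrt{\tau(\cH_0)}+\kappa\ell+12m .\qedhere
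\]
\end{proof}

For $m=3$ we obtain an asymptotic form of the comparison considered in
\cite{SS}.

\begin{corollary}
For three admissible splittings of a Laplacian of order $n$, let $\gamma_0$ be
the smallest convergence factor among $T_1$, $T_2$, $T_3$, $T_2T_1$, $T_3T_1$
and $T_3T_2$. Along any sequence of such problems with
$(1-\gamma_0)\log^2n\to0$,
\[
1-\gamma(T_3T_2T_1)\ge(1-o(1))(1-\gamma_0).
\]
\end{corollary}

For a single sweep we recover the classical factor $2$.

\begin{corollary}\label{young}
For every Laplacian of order $n$ and every ordering of its unknowns,
\[
-2\lceil\log_2n\rceil\le\sqrt{\tau(T_f)}-\sqrt{\frac{1+\lambda}{2\lambda}}\le4 .
\]
In particular, $1-\gamma(T_f)=(2+o(1))\lambda$ whenever $\lambda\log^2n\to0$.
\end{corollary}

\begin{proof}
Here $m=1$ and $B+B^T=D+A$, so $\Lambda=(1+1/\lambda)/2$. Apply Lemma
\ref{spectral}.
\end{proof}

\begin{remark}
By Corollary \ref{young}, the graphs of Corollary \ref{simple} must have
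$2^{\Omega(\varepsilon^{-1/2})}$ vertices. Our construction gives no useful
upper bound on their order. It shows that the additive term in Theorem
\ref{comp} cannot be bounded independently of $n$, even for $m=2$. It does not
show that this term must grow like $\log n$.
\end{remark}

\section{Conclusion}

For graph Laplacians, the comparison principle for alternating schemes has no
version for convergence factors that is uniform in the order of the matrix.
Two Gauss--Seidel sweeps can have convergence factors arbitrarily close to $0$
while their alternation has convergence factor arbitrarily close to $1$. A
third step can spoil a two-step scheme to the same extent (Theorem \ref{main}
and Corollary \ref{simple}).

For a fixed number of admissible splittings, the principle holds up to an
additive term $O(\log n)$ in $(1-\gamma)^{-1/2}$ (Theorem \ref{comp}). It is
therefore asymptotically valid when $1-\gamma=o(1/\log^2n)$ for the shorter
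scheme. The exact growth of the additive term remains open.

\end{document}
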